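# Definability in the Containment Order of Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most-general, most-specific and unique fitting conjunctive queries (CQs) are specified in terms of query containment alone. We determine what else can be specified in this way. Fix a finite schema that has a relation of arity at least two, and a query arity $k\ge 1$. We prove that a relation between $k$-ary CQs, taken up to equivalence, is first-order definable from containment if and only if it is arithmetical and invariant under renaming relation symbols, argument positions and answer positions. These renamings are the only automorphisms of the containment order. In particular, being a smallest fitting CQ, or one of least treewidth, is an order-theoretic notion. The same holds for unions of CQs. Over the same schemas and for every $k\ge 0$, the first-order theory of the containment order is equivalent to true arithmetic, as is the theory of the homomorphism order of finite graphs. The automorphisms and definable relations for Boolean queries remain open.

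## 1 Introduction

A query *fits* a collection of labeled data examples if it returns the positive examples and none of the negative ones. Usually many conjunctive queries (CQs) fit, and one has to say which of them is wanted. *Syntactic* criteria ask, for instance, for a fitting CQ with as few atoms as possible. *Extremal* criteria ask for one that is maximal or minimal under query containment. The two kinds behave quite differently in learning [5]. Extremal criteria were studied systematically by ten Cate, Dalmau, Funk and Lutz [4].

**Example 1.1.** Let $p$ and $n$ be the canonical CQs of a positive and a negative example. A CQ $q$ fits if and only if it satisfies $\mathrm{fit}(q) := p\subseteq q\wedge n\not\subseteq q$. It is *weakly most-general fitting* if and only if it satisfies
$$\mathrm{fit}(q)\wedge\forall q'\,\big(\mathrm{fit}(q')\wedge q\subseteq q'\rightarrow q'\subseteq q\big).$$
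This is a first-order formula whose variables range over CQs and whose only relation symbol is $\subseteq$.

Each criterion in [4] is shown to be decidable through its own characterization in terms of products, frontiers or dualities. Query approximations [1] and containment-based query repairs [6] are defined in the same language. This raises two questions. Which criteria can be expressed by containment alone? And is there one decision procedure for all of them?

One might expect containment to reveal little about a query. The homomorphism order, which is the reverse of the containment order, embeds every countable partial order [12]. For graphs, so does each of its nontrivial intervals above $K_2$ [10]. We show that containment nevertheless determines the syntax of every non-Boolean CQ, up to equivalence and renaming.

A *renaming* permutes the answer positions, permutes relation symbols of equal arity, and permutes the argument positions of each relation symbol. Every renaming preserves containment. A relation on CQs is *arithmetical* if, under an effective numbering of CQs, it is first-order definable in $(\mathbb N,+,\times)$. Every decidable relation is arithmetical.

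**Theorem 1.2.** *Let $\mathcal S$ be a finite schema with a relation of arity at least two, and let $k\ge1$. Order the $k$-ary CQs over $\mathcal S$, up to equivalence, by containment.*

1. *The automorphisms of this order are exactly the renamings.*
2. *A relation is first-order definable in this order without parameters if and only if it is arithmetical and invariant under renamings.*

Thus every single CQ is definable up to renaming. So are acyclicity and the relations "the cores of $q$ and $q'$ have the same number of atoms" and "the cores of $q$ and $q'$ have the same treewidth". The assumption on $\mathcal S$ excludes only the schemas for which the order is finite.

The second question has a negative answer, also for Boolean queries.

**Theorem 1.3.** *For every finite schema with a relation of arity at least two and every $k\ge0$, the first-order theory of the containment order of $k$-ary CQs is many-one equivalent to the theory of $(\mathbb N,+,\times)$. The same holds for the homomorphism order of finite simple graphs.*

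Both theorems extend to unions of CQs (UCQs). Table 1 summarizes the results.

| | Automorphisms | Definable relations | Theory |
|---|---|---|---|
| CQs and UCQs, $k\ge1$ | renamings | invariant arithmetical relations | true arithmetic |
| CQs and UCQs, $k=0$ | open | open | true arithmetic |
| Finite graphs | open | open | true arithmetic |

*Table 1. Summary of results. Schemas are finite and have a relation of arity at least two.*

The proof of Theorem 1.2 starts from an observation about most-specific queries. Take a Boolean CQ $X$ that is a core, and consider the unary CQs whose existential closure is implied by $X$. The most specific of these arise from $X$ by declaring one of its variables to be the answer variable. The order therefore sees the variables of $X$, up to automorphisms of $X$. Conjunction glues two queries at chosen variables. By gluing on rigid markers, we obtain a first-order test for whether given variables form an atom. A copy of arithmetic inside the order then compares the structure read in this way with a query given by its number.

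### Related Work

The structure of the homomorphism order has been studied extensively [10, 11, 12, 18]. We are not aware of earlier work that determines its first-order theory, or the automorphisms or definable relations of the containment order.

Results of the form of Theorem 1.2 are known for other orders. Ježek [13] determined the automorphisms of the lattice of equational theories and proved that finitely based theories are definable up to them. Definability in substructure orders was studied by Ježek and McKenzie [14] and, for graphs, by Wires [22] and Thinniyam [21]. The closest results for a homomorphism order concern finite labeled forests and are due to Kudinov, Selivanov and Zhukov [15, 16]. The substructure and forest orders are well-founded, whereas the containment order has infinite chains in both directions.

We use three known ideas. Coding arithmetic by antichains and then defining the map from numbers to elements is the standard strategy in degree theory [17, 20]. Structures of large girth and large chromatic number are classical rigid markers. Joining two structures by a long path is a classical way to control homomorphisms. For the last two ideas, see [11].

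## 2 Preliminaries

Throughout, $\mathcal S$ is a finite schema and $R\in\mathcal S$ has arity at least two.

### 2.1 Queries and Data Examples

We follow the conventions of [4]. A CQ has no constants, its answer variables may repeat, and it is *safe*: each answer variable occurs in an atom. A *data example* is a finite set of facts with a $k$-tuple of distinguished elements, each of which occurs in a fact.

Let $\mathcal Q$ be the set of data examples modulo homomorphic equivalence, with $e\le e'$ if there is a homomorphism from $e$ to $e'$. By the Chandra–Merlin theorem [7], $\mathcal Q$ is the reverse of the containment order. Reversal affects neither automorphisms nor definability, so we work with $\le$. We use the same letter for a structure and its equivalence class. A *core* is a structure all of whose endomorphisms are bijective. Each class contains a unique core up to isomorphism, and this core embeds in every member of the class.

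A *port* is a pair $p=(S,i)$ of a relation symbol and one of its positions. The set $\Pi$ of ports has at least two members. An element *has port* $(S,i)$ if it occurs in position $i$ of an $S$-fact. An *$S$-loop* is a fact $S(v,\dots,v)$. A set of facts is *acyclic* if its element–fact incidence multigraph is a forest.

### 2.2 Instances with Constants

Most of the proof takes place in a variant of $\mathcal Q$ in which the answer variables are distinct and safety is not required. Section 5 transfers the results to $\mathcal Q$.

Let $K=\{c_1,\dots,c_k\}$ be a set of *constants*, standing for the answer positions. An *instance* is a finite, possibly empty, set of facts over constants and *nulls*. We write $|I|$ for its number of facts. Homomorphisms fix constants, and they may send nulls to constants. Let $L$ be the set of instances modulo homomorphic equivalence, ordered by $\le$. The empty instance $\bot$ is its least element. The join $I\vee J$ is the union of $I$ and $J$ after their nulls have been renamed apart.

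For $C\subseteq K$, let $L_C$ consist of the elements that mention only constants from $C$. We abbreviate $L_{\{c\}}$ to $L_c$. The elements of $B=L_\emptyset$ are called *Boolean*. The *components* of an instance are the classes of the finest partition of its facts in which different classes share no null. An instance is *rooted* if each component mentions a constant.

Let $g_S$ be a single $S$-fact on distinct nulls. For $p=(S,i)$, let $a_{p,c}$ be a single $S$-fact with $c$ in position $i$ and distinct nulls elsewhere. Thus $a_{p,c}\le I$ if and only if $c$ has port $p$ in $I$.

We use two published results.

**Theorem 2.1** ([18]; see also [4, Section 2.2]). *A connected Boolean core $A$ is acyclic if and only if $B$ has a largest element strictly below $A$, that is, if and only if $A$ has a frontier.*

**Theorem 2.2** ([8, 9]). *For each $r\ge2$ there are finite $r$-uniform hypergraphs whose girth and chromatic number are both arbitrarily large.*

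### 2.3 Beacons and Pins

Let $\chi(I)$ be the least number of colors with which the elements of $I$ can be colored so that no $R$-fact is monochromatic. It is finite exactly when $I$ has no $R$-loop. It is at most $2$ if $I$ is acyclic, and $I\le J$ implies $\chi(I)\le\chi(J)$.

For $t\ge2$, a sequence of *beacons above $t$* is a sequence $H_1,H_2,\dots$ of Boolean instances, consisting of $R$-facts, such that:

- $t<\chi(H_1)<\chi(H_2)<\cdots$;
- deleting any fact from $H_i$ lowers $\chi$;
- every subinstance of $H_i$ with at most $\max(t,|H_1|,\dots,|H_{i-1}|)$ facts is acyclic.

Such sequences exist by Theorem 2.2: order each hyperedge arbitrarily and pass to a minimal subinstance with the same $\chi$. Beacons are connected and pairwise incomparable.

Let $p=(S,i)$ with $S$ not unary, and fix a position $j\ne i$. A *$p$-zigzag of length $m$* has elements $x_0,\dots,x_m$ and $S$-facts $f_1,\dots,f_m$. The fact $f_s$ contains $x_{s-1}$ and $x_s$, the one with even index in position $i$ and the other in position $j$. All remaining positions hold new, distinct nulls. Every element of a zigzag has a single port. Hence the zigzag can be *folded* onto any $S$-fact by mapping each of its facts to that fact.

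To *attach* an instance to $I$ at $v$ is to add a disjoint copy of it and identify one of its elements with $v$. A *$p$-pin of length $m$* consists of two $p$-zigzags of length $m$ that share only $x_0$, with a different beacon attached at each of the two far ends. The shared element is the *root*. Pins are always attached by their root.

Fix beacons above $t$ and a Boolean instance $I$ with $\chi(I)\le t$. An *extension* of $I$ is obtained by successively attaching beacons, each at most once, and single facts on distinct elements. In particular, one may attach a pin whose beacons are not yet used.

**Lemma 2.3.** *Let $J$ be an extension of $I$.*

1. *Every homomorphism from a beacon $H$ to $J$ maps $H$ bijectively onto the copy of $H$ in $J$.*
2. *If a pin $M$ was attached in the construction of $J$, then every homomorphism $M\to J$ maps each beacon of $M$ onto itself and fixes all other elements of $M$.*

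*Proof.* (1) Let $H=H_i$, and let $J'$ be its image. Then $|J'|\le|H_i|$ and $\chi(J')\ge\chi(H_i)$. Gluing two instances at one element gives an instance whose $\chi$ is the larger of the two values. So $\chi(J')$ is attained on the intersection of $J'$ with $I$, with an attached fact, or with an attached beacon.

The instance $I$, the single facts, and the beacons $H_j$ with $j<i$ all have $\chi$ less than $\chi(H_i)$. For $j>i$, the intersection $J'\cap H_j$ is acyclic. Hence $\chi(J'\cap H_i)\ge\chi(H_i)$, which forces $H_i\subseteq J'$. As $|J'|\le|H_i|$, we get $J'=H_i$.

(2) By (1), the $2m$ zigzag facts of $M$ are mapped to a walk from one beacon of $M$ to the other. All attachments are made at single elements, so each such walk passes through these $2m$ facts in order. Each of them is therefore mapped to itself, and its elements are fixed. ∎

In particular, beacons and pins are cores.

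## 3 The Case of Boolean Queries

We interpret arithmetic in $B$, using $g_R$ as a parameter. All definitions in this section are made inside $B$.

The connected elements of $B$ are its join-irreducible elements other than $\bot$. Let $\mathrm{comp}(X)$ be the set of maximal connected elements below $X$. These are the components of the core of $X$. The minimal elements above $\bot$ are the $g_S$. An element uses only $R$ if $g_R$ is the only one of them that may lie below it. The largest element that uses only $R$ is the $R$-loop.

A *counter* is an element of $B$ that uses only $R$, has no $R$-loop, and has no component in its core that maps to an acyclic instance. By Theorem 2.1, the set of counters is definable. The counter $X$ represents the number $|\mathrm{comp}(X)|$. Disjoint unions of beacons show that every number is represented.

For $Z\in B$, write $A\sim_Z H$ if some connected element below $Z$ lies above both $A$ and $H$.

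**Lemma 3.1.** *Let $X_1,\dots,X_s$ be counters and let $\rho\subseteq\mathrm{comp}(X_1)\times\dots\times\mathrm{comp}(X_s)$. There are $Y,Z_1,\dots,Z_s\in B$ such that a tuple $(A_1,\dots,A_s)$ of this product belongs to $\rho$ if and only if some $H\in\mathrm{comp}(Y)$ satisfies $A_i\sim_{Z_i}H$ for all $i$.*

*Proof.* Choose $t\ge2$ at least as large as every $|X_i|$ and every $\chi(X_i)$. Take a different beacon $H_\tau$ above $t$ for each $\tau\in\rho$, and let $Y$ be their disjoint union. No $H_\tau$ maps to any $X_i$, because $\chi(H_\tau)>t$. No $A\in\mathrm{comp}(X_i)$ maps to any $H_\tau$, because its image would be acyclic.

Let $m$ be even and larger than $t$ and $|Y|$. For $\tau=(A_1,\dots,A_s)\in\rho$, form $G_{i,\tau}$ by joining $A_i$ and $H_\tau$ with an $(R,1)$-zigzag of length $m$. Its two ends are identified with elements of $A_i$ and $H_\tau$ that have port $(R,1)$.

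A connected image with fewer than $m$ facts cannot meet both $A_i$ and $H_\tau$. By folding the zigzag, it maps to one of them. Thus $A_i$ and $H_\tau$ are the only members of $\mathrm{comp}(X_i)\cup\mathrm{comp}(Y)$ below $G_{i,\tau}$. It remains to put $Z_i=\bigvee_{\tau\in\rho}G_{i,\tau}$. ∎

Every choice of $Y,Z_1,\dots,Z_s$ defines some relation, and by the lemma every relation is obtained. We can therefore quantify over relations between the components of counters. Equality and sum of the represented numbers are expressed by injections and bijections between sets of components. Product is expressed by a bijection $\mathrm{comp}(X_1)\times\mathrm{comp}(X_2)\to\mathrm{comp}(X_3)$. This proves:

**Proposition 3.2.** *The counters interpret $(\mathbb N,+,\times)$ in $(B,\le,g_R)$.*

**Remark 3.3.** The same proof works for finite simple graphs, without a parameter. There, $K_2$ is definable by its position at the bottom of the order. Let $\mathrm{comp}(X)$ consist of the components of the core of $X$ that are not below $K_2$, and let every graph be a counter. Use graphs of large girth and chromatic number as beacons, and ordinary paths in place of zigzags.

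## 4 Reconstructing an Instance from the Order

Let $k\ge1$. In this section, *definable* means definable in $(L,\le)$ with the elements $a_{p,c}$ as parameters. Our aim is the following.

**Theorem 4.1.** *The map that sends a counter representing $n$ to the class of the instance with number $n$ is definable.*

### 4.1 Points

Each $L_C$ is definable, since it consists of the elements that lie above no $a_{p,c}$ with $c\notin C$. Let $\exists I$ be the result of turning all constants of $I$ into nulls. This is the largest Boolean element below $I$, so the operation $\exists$ is definable. In particular, $g_R$ is definable and Section 3 applies.

For $U,V\in L_c$, put
$$U\odot V=\exists(U\vee V).$$
This Boolean instance consists of $U$ and $V$ glued at $c$.

Rootedness is definable too: $W$ has a rooted representative if and only if $W=J\vee X$ with $X\in B$ implies $W=J$. Indeed, a homomorphism from a rooted instance to $J\vee X$ lands in $J$. Conversely, if the core of $W$ has a Boolean component, take it as $X$ and the remainder as $J$.

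For a Boolean instance $X$ with an element $v$, let $X[v/c]$ be $X$ with $v$ renamed to $c$. For Boolean $X\neq\bot$, a *$c$-point of $X$* is a maximal element of
$$\{U\in L_c:\exists U\le X\}.$$

**Lemma 4.2.** *Every $c$-point of $X$ has the form $X[v/c]$. If $X$ is a core, then every $X[v/c]$ is a $c$-point.*

*Proof.* A homomorphism $\exists U\to X$ that sends $c$ to $v$ shows that $U\le X[v/c]$. If $U$ does not mention $c$, any $v$ will do. This proves the first claim. If $X$ is a core and $X[v/c]\le X[w/c]$, then an automorphism of $X$ sends $v$ to $w$. Hence the two are equivalent. ∎

**Example 4.3.** The path $R(x,y),R(y,z)$ has three $c$-points. They correspond to the three unary CQs with this body.

### 4.2 Reading Facts

Points stand for elements. We now define a test for whether given points form a fact.

Let $S$ have arity $n$, let $\bar d=(d_1,\dots,d_n)\in K^n$, and let $M_j\in L_{d_j}$. Write $S\langle M_1,\dots,M_n\rangle$ for the Boolean instance that consists of a fact $S(x_1,\dots,x_n)$ on distinct nulls, with each $M_j$ attached at $x_j$ by its constant $d_j$. The next definition produces instances of this form using only the order.

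**Definition 4.4.** A tuple $(M_1,\dots,M_n,Y)$ is an *$(S,\bar d)$-gadget* if each $M_j\ne\bot$ is a $d_j$-point of $\exists M_j$, and there are $Y_1,\dots,Y_n=Y$ and $P_2,\dots,P_n$ such that $Y_1=a_{(S,1),d_1}\odot M_1$ and, for $j\ge2$:

- $P_j$ is a $d_j$-point of $Y_{j-1}$, and $a_{(S,j),d_j}\le P_j$;
- $P_j$ lies above no $d_j$-point of $\exists M_i$ for any $i<j$;
- $Y_j=P_j\odot M_j$.

**Lemma 4.5.**

1. *Every gadget satisfies $Y=S\langle M_1,\dots,M_n\rangle$.*
2. *Let $M_1,\dots,M_n$ be $(R,2)$-pins with roots $d_1,\dots,d_n$ and with pairwise different beacons from one sequence. Then $(M_1,\dots,M_n,S\langle M_1,\dots,M_n\rangle)$ is a gadget.*

*Proof.* Let $F_j$ be the fact $S(x_1,\dots,x_n)$ with only $M_1,\dots,M_j$ attached.

(1) By Lemma 4.2, we may represent each $M_i$ so that $\exists M_i$ is a core. Clearly $Y_1=F_1$. Suppose that $Y_{j-1}=F_{j-1}$. Then $P_j=F_{j-1}[u/d_j]$ for some element $u$. If $u$ belonged to the copy of some $M_i$, then $P_j$ would lie above the point $(\exists M_i)[u/d_j]$. So $u\in\{x_j,\dots,x_n\}$. Since $u$ has port $(S,j)$, we get $u=x_j$ and $Y_j=F_j$.

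(2) Pins are cores, so each $M_j$ is a point of $\exists M_j$. By Lemma 2.3, an endomorphism of $F_j$ is bijective on each pin and fixes $x_1$. Within $M_1$, the element $x_1$ has only the port $(R,2)$. Hence $S(x_1,\dots,x_n)$ is the only $S$-fact with $x_1$ in first position, and it is fixed as well. So $F_j$ is a core.

It follows that $P_j=F_{j-1}[x_j/d_j]$ is a point. It lies above no point of $\exists M_i$ with $i<j$, because by Lemma 2.3 no homomorphism $\exists M_i\to F_{j-1}$ reaches $x_j$. ∎

Fix a nonempty set $C\subseteq K$.

**Definition 4.6.** The *reading* $\mathrm{rd}(X)$ of a Boolean element $X\ne\bot$ is the following finite structure. Its elements are the $c$-points of $X$ for $c\in C$. If $U_j$ is a $d_j$-point for each $j$, then $S(U_1,\dots,U_n)$ is a fact of $\mathrm{rd}(X)$ if, for every $(S,\bar d)$-gadget $(M_1,\dots,M_n,Y)$, there are $V_j\in L_{d_j}$ and $X=X_0,X_1,\dots,X_n$ with
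$$U_j\le V_j,\qquad \exists V_j\le X_{j-1},\qquad X_j=V_j\odot M_j\quad(1\le j\le n),\qquad Y\le X_n. \tag{1}$$

Informally, we attach the markers $M_j$ at the given points and ask whether they now lie on a common fact. The reading is definable uniformly in $X$. It may contain spurious facts, but it misses none.

**Lemma 4.7.** *Let $\bot\neq W\in L_C$ and $X=\exists W$. For each $c\in C$, let $P_c\le W$ be a $c$-point of $X$. Then some fact-preserving map from $W$ to $\mathrm{rd}(X)$ sends each $c$ to $P_c$.*

*Proof.* Represent $X$ by its core. If $S(v_1,\dots,v_n)$ is a fact of $X$, then
$$S(X[v_1/d_1],\dots,X[v_n/d_n])$$
is a fact of $\mathrm{rd}(X)$ for every $\bar d\in C^n$. To see this, let $X_j$ be $X$ with $M_1,\dots,M_j$ attached at $v_1,\dots,v_j$, and let $V_j=X_{j-1}[v_j/d_j]$. Then $Y\le X_n$ by Lemma 4.5(1).

Now let $h\colon\exists W\to X$ be a homomorphism. From $P_c\le W$ we get $P_c\le X[h(c)/c]$, and equality holds by maximality. Send each constant $c$ to $X[h(c)/c]$, and each null $y$ to $X[h(y)/d]$ for a fixed $d\in C$. ∎

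### 4.3 Comparing a Reading with a Numbered Instance

A *labeling* of $X$ is specified by a counter $N$, a linear order on $\mathrm{comp}(N)$, and an element $Z\in B$. A $c$-point $U$ of $X$ is *tagged* by $H\in\mathrm{comp}(N)$ if $U\odot M\le Z$ for some $c$-point $M$ of $H$. The label $\lambda(U)$ is the position of the first tag of $U$ in the linear order, counted from $1$. It is $0$ if $U$ has no tag. By Lemma 3.1 we can quantify over labelings, and $\lambda$ is a definable function into the interpreted natural numbers.

Let $W\in L_C$, and let $E$ be an instance given by its number. We write $W\preceq E$ if there are

- an element $W'\ge W$ of $L_C$ with $X=\exists W'\ne\bot$,
- a $c$-point $P_c\le W'$ of $X$ for each $c\in C$, and
- a labeling $\lambda$ of $X$ and a finite function $u$, given by its number, from labels to elements of $E$,

such that $u\circ\lambda$ maps the facts of $\mathrm{rd}(X)$ to facts of $E$ and sends each $P_c$ to $c$. This relation is definable. By Lemma 4.7,
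$$W\preceq E\ \text{ implies }\ W\le E. \tag{2}$$

We prove an approximate converse. Call an instance $D$ *tame* if it is nonempty and rooted, has no $R$-loop, and each of its elements occurs in a non-unary fact. Let $D$ be tame, let $C$ be the set of its constants, and let $m\ge1$. Fix beacons above $\max(2,\chi(D))$.

For each element $v$ of $D$, let $p_v$ be the first port of a non-unary relation that $v$ has. Form $D^*$ by attaching a $p_v$-pin of length $m$ at each $v$, using no beacon twice. Form $D_m$ from $D^*$ by collapsing all beacons to one null $\infty$ and adding every loop on $\infty$. Let $f\colon D^*\to D_m$ be the collapsing map. The instance $D_m$ is computable from $D$ and $m$.

**Lemma 4.8.** $D\preceq D_m$.

*Proof.* Take $W'=D^*$ and $X=\exists D^*$, and identify the elements of $X$ with those of $D^*$. Every element of $X$ belongs to a pin. Lemma 2.3 therefore gives:

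> $(*)$ Let $J$ be an extension of $\exists D$ that is obtained from $X$ by further attachments. Every homomorphism $h\colon X\to J$ maps each beacon of $X$ onto itself and fixes all other elements. In particular, $h$ permutes the elements of $X$, and $f\circ h=f$.

Thus $X$ is a core, and the map $\hat f(X[v/c])=f(v)$ is well defined on points. Let $P_c$ be the $c$-point of $X$ given by the element that came from $c$. Then $P_c\le D^*$ and $\hat f(P_c)=c$.

*The map $\hat f$ preserves facts.* Let $S(U_1,\dots,U_n)$ be a fact of $\mathrm{rd}(X)$, where $U_j=X[v_j/d_j]$. Take a gadget as in Lemma 4.5(2) with unused beacons, and let $V_j$ and $X_j$ satisfy (1).

We find elements $w_j$ of $X$ with $f(w_j)=f(v_j)$ and $X_j\le X'_j$, where $X'_j$ is $X$ with $M_1,\dots,M_j$ attached at $w_1,\dots,w_j$. Given $w_1,\dots,w_{j-1}$, there is a homomorphism $\exists V_j\to X'_{j-1}$. Let $w_j$ be the image of $d_j$. Composing with $U_j\le V_j$ gives a homomorphism $X\to X'_{j-1}$ that sends $v_j$ to $w_j$. By $(*)$, the element $w_j$ lies in $X$ and $f(w_j)=f(v_j)$. Moreover, $X_j=V_j\odot M_j\le X'_j$.

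We conclude that $S\langle M_1,\dots,M_n\rangle\le X'_n$. By Lemma 2.3(2), a witnessing homomorphism sends $x_j$ to $w_j$. So $S(w_1,\dots,w_n)$ is a fact of $X'_n$. Every fact of the new pins contains an element outside $X$, so it is a fact of $X$. Hence $S(f(v_1),\dots,f(v_n))$ is a fact of $D_m$.

*The map $\hat f$ has the form $u\circ\lambda$.* For each element $w$ of $X$ outside the beacons, take an unused beacon $H_w$. Let $N$ be the disjoint union of the $H_w$, with its components ordered arbitrarily. Let $Z$ be $X$ with each $H_w$ attached at $w$. Then $X[w/c]$ is tagged by $H_w$.

Conversely, suppose that $X[v/c]$ is tagged by $H_w$. The witnessing homomorphism maps $X$ onto $X$ by $(*)$, and it maps $H_w$ onto $H_w$ by Lemma 2.3(1). It therefore sends the glued element $v$ to $w$, the only element that these two share in $Z$. By $(*)$, $v=w$.

So the label of $X[v/c]$ determines $v$ when $v$ is outside the beacons. Otherwise the label is $0$ and $f(v)=\infty$. ∎

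**Proposition 4.9.** *A tame instance $D$ with set of constants $C$ is the largest rooted $W\in L_C$ such that $W\preceq D_m$ for all $m\ge1$.*

*Proof.* By Lemma 4.8, $D$ has this property. Let $W$ be a rooted instance that has it, and take $m>|W|$. By (2), there is a homomorphism $W\to D_m$. Every fact of its image is reached from a constant by a path of at most $|W|$ facts. The image therefore avoids all facts that contain $\infty$. The rest of $D_m$ maps to $D$: fold each zigzag at $v$ onto a fact of $D$ in which $v$ has port $p_v$. Hence $W\le D$. ∎

*Proof of Theorem 4.1.* Let $\mathcal D$ consist of

- the tame instances;
- the instances $\exists D$ with $D$ tame;
- the facts $R(c,\dots,c)$ and the unary facts $P(c)$, for $c\in K$;
- the sets of unary facts on a single null.

The map from numbers to classes is definable on $\mathcal D$. For the first two kinds, this follows from Proposition 4.9, with one case for each $C$. The last two kinds comprise finitely many classes, each of which is definable. The fact $R(c,\dots,c)$ is the largest element of $L_c$ that uses only $R$, and the others are obtained from the parameters by $\vee$ and $\exists$.

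We show that every instance $I$ is the least upper bound of the members of $\mathcal D$ that map to it. This suffices, because the existence of a homomorphism between two numbered instances is decidable, and hence definable in the interpreted arithmetic.

Let $J$ be an upper bound of these members, and let $I_0$ be a component of $I$. We must show that $I_0\le J$. This is immediate if $I_0$ has only unary facts or equals $R(c,\dots,c)$.

Otherwise, choose $s\ge2$ larger than the number of elements of $J$. Replace each null of $I_0$ by $s$ copies. Let $I'$ consist of all facts obtained from facts of $I_0$ by replacing each occurrence of a null with any of its copies, except that $R$-loops are omitted. Then $I'\le I_0$. Any two elements of $I'$ are linked by a path of facts, and each element occurs in a non-unary fact. So either $I'$ is tame, or it is Boolean and equals $\exists(I'[v/c_1])$, where $I'[v/c_1]$ is tame. In both cases there is a homomorphism $h\colon I'\to J$.

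For each null $y$ of $I_0$, choose distinct copies $y',y''$ with $h(y')=h(y'')$, and send $y$ to this value. A fact that is not an $R$-loop is preserved because its lift to the copies $y'$ belongs to $I'$. A loop $R(y,\dots,y)$ is preserved because $R(y',y'',\dots,y'')$ belongs to $I'$. Thus $I_0\le J$. ∎

## 5 The Case of Conjunctive Queries

We return to $\mathcal Q$, with $k\ge1$, and index the distinguished elements by $K$. Two tasks remain: to identify the parameters up to renaming, and to recover $L$ inside $\mathcal Q$.

### 5.1 Identifying the Parameters

For $\bar p\in\Pi^K$, let $m_{\bar p}=\bigvee_{c\in K}a_{\bar p(c),c}$. Then $m_{\bar p}\le U$ if and only if each $c$ has port $\bar p(c)$ in $U$. By safety, the $m_{\bar p}$ are exactly the minimal elements of $\mathcal Q$. We call the tuple $(m_{\bar p})_{\bar p}$ the *frame*. With the frame as parameters, the predicates "$c$ has port $p$" are definable.

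**Lemma 5.1.** *There is a formula without parameters that is satisfied in $\mathcal Q$ by exactly the images of the frame under renamings.*

*Proof.* We list three properties of the frame. Each is first-order once "$c$ has port $p$ in $U$" is read as "$m_{\bar p}\le U$ for some $\bar p$ with $\bar p(c)=p$".

**(F1)** The frame lists the minimal elements without repetition. Moreover, $m_{\bar r}\le m_{\bar p}\vee m_{\bar q}$ if and only if $\bar r(c)\in\{\bar p(c),\bar q(c)\}$ for all $c$.

**(F2)** For $c\ne d$ and ports $p,q$, we have $p=q$ if and only if there is a $V$ such that $d$ lacks port $q$ in $V$, but $d$ has port $q$ in every $V'\ge V$ in which $c$ has port $p$.

If $p=q$, take a $V$ in which $c$ and $d$ are the same element and this element has a single port, different from $p$. Conversely, given such a $V$, add a fact that has $c$ at port $p$ and new nulls elsewhere. This gives $d$ the new port $q$ only if $c$ and $d$ are the same element and $p=q$.

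This argument also shows that "$c$ and $d$ are the same element of $U$" is definable. It holds if and only if, for some $p=q$, a witness $V$ exists below $U$.

**(F3)** Ports $p\neq q$ belong to different relation symbols if and only if the top element of $\mathcal Q$ is a join $V_1\vee V_2$ of the following kind: in each $V_i$ all distinguished elements coincide, and this element lacks port $p$ in $V_1$ and port $q$ in $V_2$.

The top element is a single element with all loops. If the two relation symbols differ, delete one loop or the other to obtain $V_1$ and $V_2$. If both are $S$, then one of $V_1,V_2$ must contain the $S$-loop on the distinguished element, which gives that element both ports.

The required formula states (F1)–(F3) about a tuple $(y_{\bar p})$ in place of the frame. The images of the frame under renamings satisfy it.

Conversely, let $(y_{\bar p})$ satisfy it, and write $y_{\bar p}=m_{\alpha(\bar p)}$. Two indices differ in exactly one coordinate if and only if exactly two minimal elements lie below the corresponding join. So by (F1), $\alpha$ is an automorphism of the Hamming graph on $\Pi^K$. Every such automorphism consists of a permutation of the coordinates and, for each coordinate $c$, a permutation $\sigma_c$ of $\Pi$ [3, Section 9.2]. By (F2), all $\sigma_c$ are equal. By (F3), this common permutation preserves the partition of $\Pi$ by relation symbols. Hence $\alpha$ is induced by a renaming. ∎

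### 5.2 Recovering the Unsafe Queries

**Lemma 5.2.** *With the frame as parameters, $\mathcal Q$ interprets $L$ together with the elements $a_{p,c}$. The natural map into $L$ from the data examples with pairwise distinct distinguished elements is definable.*

*Proof.* Let $L^{(j)}$ consist of the elements of $L$ that mention all of $c_{j+1},\dots,c_k$. Equip it with the order and the predicates "$c$ has port $p$". By the proof of Lemma 5.1, $L^{(0)}$ is a definable part of $\mathcal Q$. Also $L^{(k)}=L$, where $a_{p,c}$ is the least element in which $c$ has port $p$. So it suffices to interpret $L^{(j)}$ in $P=L^{(j-1)}$, with the elements of $P$ representing themselves.

Write $c=c_j$ and $a_p=a_{p,c}$. The operation $U\mapsto U\vee a_p$ is definable in $P$, since it gives the least element above $U$ in which $c$ has port $p$. We represent each $W\in L^{(j)}$ that does not mention $c$ by the tuple $(W\vee a_p)_{p\in\Pi}$.

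*Step 1: the elements of the form $W\vee a_p$.* Let $T$ consist of all facts over $K\setminus\{c\}$ and one null, and let $\theta_p=T\vee a_p$. Since $T$ and $a_p$ share no element, the members of $P$ below $\theta_p$ are exactly those of the form $W\vee a_p$. We show that $\theta_p$ is definable.

Put $U^+=U\vee\bigvee_q a_q$. Call $V$ *split* if $V=U_1^+=U_2^+$, where $c$ has a single port in $U_1$ and a different single port in $U_2$. The element $\theta_p^+$ does not depend on $p$, so it is split.

It is the largest split element. Indeed, the core of a split $V$ embeds in both $U_1^+$ and $U_2^+$. Suppose a component of this core mentions $c$ and is not a copy of any $a_q$. Then it embeds in both $U_1$ and $U_2$, which the ports of $c$ forbid. All components that do not mention $c$ map to $T$, so $V\le\theta_p^+$.

Finally, $\theta_p$ is the least $U\in P$ in which $c$ has only the port $p$ and which satisfies $U^+\ge\theta_p^+$. To see this, note that every element of $T$ carries an $R$-loop, while $c$ and the added nulls carry none in $U^+$. So a homomorphism $T\to U^+$ lands in $U$.

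*Step 2: the tuples.* For $p\ne q$, let $\pi_{pq}=\exists(a_p\vee a_q)$. We claim that a tuple $(U_p)$ with $U_p\le\theta_p$ represents some $W$ if and only if, for all $p\ne q$,

- **(T1)** $U_p\vee a_q=U_q\vee a_p$, and
- **(T2)** $\pi_{pq}\le U_p$ if and only if $\pi_{pq}\le U_q$.

Condition (T2) is first-order in $P$, because $U_p\vee\pi_{pq}$ is the largest element below both $\theta_p$ and $U_p\vee a_q$. Both conditions are necessary; for (T2), note that $\pi_{pq}$ is connected and maps to neither $a_p$ nor $a_q$.

For sufficiency, write $U_p=W_p\vee a_p$, where $W_p$ does not mention $c$ and has no component that maps to $a_p$. Let $A$ be a component of $W_p$, and let $q\neq p$. By (T1), $A$ maps to $W_q$ or to $a_p\vee a_q$. In the second case, $A$ is Boolean and there are two possibilities.

- Some element of $A$ has two ports. Then $A$ is equivalent to $\pi_{pq}$, and $A\le U_q$ by (T2).
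- Each element of $A$ has one port. Then $A$ folds onto a single fact of $a_p\vee a_q$. This fact must be $a_q$, so again $A\le U_q$.

Hence $W_p\le U_q$ for all $p$ and $q$. The join $W=\bigvee_pW_p$ therefore satisfies $W\vee a_q=U_q$ for all $q$.

*Step 3: the order.* Let $W,W'$ not mention $c$, and let $V\in P$. We never have $V\le W$. We have $W\le V$ if and only if $W\vee a_p\le V$ for some $p$. The ports of the other constants in $W$ can be read from any $W\vee a_p$.

Finally, $W\le W'$ if and only if $W\vee a_p\le W'\vee a_p$ for all $p$, with one exception. For the equivalence to fail, a component of $W$ must map to every $a_p$ but not to $W'$. Then $\mathcal S=\{R\}$, $W=g_R$ and $W'=\bot$. In this case, we let the tuple $(a_p)$ represent $g_R$ and adjoin one extra element for $\bot$. ∎

### 5.3 Proofs of the Main Theorems

*Proof of Theorem 1.2.* We first show that the map $\delta$ from numbers of data examples to their classes is definable in $\mathcal Q$ with the frame as parameters. For examples with distinct distinguished elements, this follows from Theorem 4.1 and Lemma 5.2.

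Let $e$ be any data example. Name each distinguished element by one of its constants. For every remaining constant $c$, add a fact $a_{p,c}$, where $p$ is a port that $c$ has in $e$. The result $e^\circ$ has distinct distinguished elements. Now $e$ is the least element above $e^\circ$ that identifies the distinguished elements identified in $e$. Such identifications are definable, and hence so is $\delta$.

(1) Let $\Phi$ be an automorphism. By Lemma 5.1, there is a renaming $\sigma$ such that $\sigma^{-1}\Phi$ fixes each member of the frame. Every natural number is definable in arithmetic, so every element of $\mathcal Q$ is definable from the frame by means of $\delta$. Hence $\Phi=\sigma$.

(2) A definable relation is invariant under automorphisms. It is arithmetical because containment is decidable. Conversely, by means of $\delta$, every arithmetical relation $\rho$ is defined by a formula $\varphi(\bar x,\bar y)$ with the frame substituted for $\bar y$. If $\rho$ is invariant under renamings, then substituting any image of the frame under a renaming also defines $\rho$. So $\rho$ is defined by
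$$\exists\bar y\,\big(\psi(\bar y)\wedge\varphi(\bar x,\bar y)\big),$$
where $\psi$ is the formula of Lemma 5.1. ∎

*Proof of Theorem 1.3.* Each of the orders has a decidable presentation, so its theory reduces to that of arithmetic. For the converse, we translate sentences along the interpretation of Proposition 3.2.

For $k\ge1$, we use Lemma 5.2 and quantify over the tuples of Lemma 5.1. For $k=0$, the order is $B$, with $\bot$ adjoined if empty bodies are not allowed. Here we quantify over the parameter $g_R$. The admissible values are definable: $S$ is not unary if and only if some element other than $\bot$ and $g_S$ uses only $S$. For graphs, we use Remark 3.3. ∎

## 6 Consequences for UCQs and for Fitting

**Corollary 6.1.** *Theorem 1.2 holds for UCQs of arity $k\ge1$, and Theorem 1.3 holds for UCQs of arity $k\ge0$, under the same assumption on the schema.*

*Proof.* A CQ is contained in a UCQ if and only if it is contained in one of the disjuncts [19]. So the CQs are exactly the UCQs that are not the union of two strictly smaller UCQs, and they form a definable subset. Every UCQ is the least upper bound of its disjuncts. Hence an automorphism is determined by its restriction to CQs, and the map $\delta$ extends definably to UCQs. The proofs in Section 5.3 now apply unchanged. ∎

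By identifying data examples with their canonical CQs, we obtain the answer to our first question.

**Corollary 6.2.** *Under the assumptions of Theorem 1.2, fix the numbers of positive and negative examples. Every arithmetical criterion for selecting fitting CQs that is invariant under equivalence and renaming is expressible by a first-order formula in $\subseteq$, with the examples as parameters. This includes being equivalent to a fitting CQ with the fewest atoms, or to one of least treewidth.*

The following answers the second question in a sharper form. It shows that existence problems for such criteria reach every level of the arithmetical hierarchy.

**Corollary 6.3.** *Under the assumptions of Theorem 1.2, for every $n\ge1$ there is a first-order formula $\varphi(q,p)$ in $\subseteq$ for which the following problem is $\Sigma^0_n$-complete: given one positive example with canonical CQ $p$, does some fitting CQ $q$ satisfy $\varphi(q,p)$?*

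*Proof.* Let $A$ be a $\Sigma^0_n$-complete set of positive integers. By Theorem 1.2, some formula $\varphi(q,p)$ says that $q$ is equivalent to $p$ and that the number of atoms in the core of $q$ belongs to $A$. Cores are computable, so the problem reduces to $A$. For the converse reduction, map $s$ to a directed path of $s$ facts of $R$. The path uses the first two positions of $R$, has new nulls in the other positions, and has all distinguished elements at its start. This example is a core with $s$ facts. ∎

## 7 Conclusion

For non-Boolean CQs and UCQs over a finite schema with a non-unary relation, containment defines every arithmetical notion that is invariant under equivalence and renaming. The syntactic criteria for choosing a fitting query are therefore order-theoretic as well. Also, the decidability results of [4] cannot be instances of a procedure that handles all first-order criteria.

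Three questions remain. First, does Theorem 1.2 hold for $k=0$? For one binary relation, its first part asks whether edge reversal is the only nontrivial automorphism of the homomorphism order of digraphs. Our proof needs an answer variable in order to define points. Second, how many quantifier alternations can a fitting criterion have before its existence problem becomes undecidable? We have not tried to keep our formulas small. Third, which relations are definable in the containment order of tree CQs, that is, in the subsumption order of $\mathcal{ELI}$ concepts [2]? Our beacons have cycles, so they are not available there.
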